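# No Pair Left Behind: The Cone Effect Holds for All Inputs at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *cone effect*, the tendency of a randomly initialized network to produce nearly parallel embeddings. Liang et al. proved that one random ReLU layer of width $d$ increases the cosine similarity of one fixed pair of inputs with probability $1-O(1/d)$. We prove the effect for all pairs at once, in two sharp forms. First, in their model, cosine similarity increases at every one of $L$ layers for every pair of distinct unit vectors in $\mathbb R^k$, once the width is of order $k+\log L$. This order is necessary. Second, for $d\gtrsim L^2\log d$, a bias-free ReLU network maps its entire input space, of any dimension, into a cone of angle $O(1/L)$. The worst pair therefore collapses at the same rate as a fixed pair. We extend this bound to biases and to leaky ReLU, for which we find the exact threshold between collapse and surjectivity.

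## 1 Introduction

A multi-modal model embeds two kinds of data in one space, using two encoders. Liang et al. [1] observed that the two sets of embeddings stay apart. They traced this *modality gap* to initialization, where each encoder already occupies its own narrow cone.

Their main theorem concerns a ReLU layer with $d$ neurons and independent $\mathcal N(0,1/d)$ weights and biases. Suppose two fixed vectors satisfy
$$\|u\|=r\|v\|,\qquad \cos(u,v)<\frac{2r}{1+r^2}.\tag{1}$$
Then the layer increases their cosine similarity with probability $1-O(1/d)$.

The angle of a cone, however, is set by its worst pair, and that pair depends on the weights. The distinction matters. In a bias-free leaky ReLU network with square layers, every fixed pair aligns at rate $1/L$, yet the network is a bijection of $\mathbb R^d$. The earlier uniform results for deep networks that we know of require the width to exceed the input dimension by a factor that grows with the depth (Section 4).

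We control the worst pair through three mechanisms. **(1)** The kink of the activation reduces the Gaussian width of a set of directions. **(2)** Random mixing merges distinct points, until the image consists of $e^{O(d/L)}$ small pieces. **(3)** Small pieces stay small while their centers align. This gives the **following contributions**:

1. We strengthen the theorem of [1] from one pair and one layer to all pairs in the unit ball and all layers. The failure probability is exponentially small, the width is optimal, and (1) is needed only at the first layer.
2. We show that the whole range of a bias-free ReLU network has angular diameter of order exactly $1/L$, with no logarithmic loss and no dependence on the input dimension.
3. We extend this rate to biased networks with unbounded inputs, and to leaky ReLU below a sharp threshold on the size of the input set.

## 2 Theoretical analysis

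We begin with notation. Let $\phi(x)=\max(x,ax)$ with $a\in[0,1)$, applied coordinatewise. The network is
$$h_0(u)=u\in\mathbb R^{d_{\rm in}},\qquad h_\ell(u)=\phi(\mathbf W_\ell h_{\ell-1}(u)+\sigma\mathbf b_\ell)\in\mathbb R^d .$$
All entries of $\mathbf W_\ell$ and $\mathbf b_\ell$ are independent $\mathcal N(0,1/d)$ variables, and $\sigma\in\{0,1\}$. The model of [1] is $a=0$, $\sigma=1$. When $\sigma=0$, angles do not depend on the weight variance, so He initialization is covered too.

We write $\angle(u,v)=\arccos(\cos(u,v))$. The directions of a set $X$ are $\widehat X=\{x/\|x\|:x\in X,\ x\ne0\}$. The Gaussian width of a bounded set is $w(A)=\mathbb E\sup_{x\in A}\langle g,x\rangle$, where $g$ is standard Gaussian, and $w(\emptyset)=0$. A cone is a set closed under multiplication by nonnegative scalars.

**Every layer brings every pair closer.** The first result is in the model of [1].

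**Theorem 1 (Uniform monotonicity of cosine similarity).** *Let $a=0$ and $\sigma=1$. There are absolute constants $c,C>0$ with the following property. Let $\mathbb B$ be the closed unit ball of a subspace of $\mathbb R^{d_{\rm in}}$ of dimension $k\le cd$. With probability at least $1-CLe^{-cd}$, all distinct $u,v\in\mathbb B$ and all $2\le\ell\le L$ satisfy*
$$0<1-\cos(h_\ell(u),h_\ell(v))\le\tfrac9{10}\big(1-\cos(h_{\ell-1}(u),h_{\ell-1}(v))\big).$$
*On the same event, $\cos(h_1(u),h_1(v))>\cos(u,v)$ for all nonzero $u,v\in\mathbb B$ satisfying (1).*

Distinct unit vectors always satisfy (1). For confidence $1-\delta\ge1/2$, a width of order $k+\log(L/\delta)$ is sufficient, and it is also necessary. If $k>d$, then $\mathbf W_1$ identifies two points of $\mathbb B$. Moreover, each layer sends both members of a fixed pair to zero with conditional probability at least $4^{-d}$.

**The worst pair collapses as fast as a fixed pair.** Our main result drops the restrictions on the norm and the dimension of the inputs.

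**Theorem 2 (Optimal angle of the cone).** *Let $X\subset\mathbb R^{d_{\rm in}}$ be a cone. If $a=0$, assume nothing more. If $a>0$, assume $w(\widehat X)\le(1-\eta)\sqrt d$ for some $\eta\in(0,1)$. There are $c,C,\kappa>0$, depending only on $a$ and $\eta$ and absolute if $a=0$, such that for $d\ge CL^2\log(2d)$ each of the following holds with probability at least $1-e^{-cd/L}$.*

*(a) If $\sigma=0$, then all $u,v\in X$ with nonzero embeddings satisfy*
$$\angle(h_L(u),h_L(v))\le C/L .$$
*Moreover, $w(\widehat{h_L(X)})\le C\sqrt d\,L^{-3/2}$.*

*(b) If $\sigma=1$ and $n=\lceil\kappa L\rceil$, then all $u,v\in X$ with nonzero embeddings and $\|h_n(u)\|=r\|h_n(v)\|$, $r>0$, satisfy*
$$\angle(h_L(u),h_L(v))\le C\,(1/L+|\log r|).$$

*(c) If $\sigma=0$, then a fixed pair with $\angle(u,v)\ge1/L$ satisfies $\angle(h_L(u),h_L(v))\ge c/L$.*

*Conversely, let $a>0$ and let $X$ be a convex cone with $w(\widehat X)\ge(1+\eta)\sqrt d$. Then, with probability at least $1-e^{-\eta^2d/2}$, $h_L(X)=\mathbb R^d$ for every $L\ge1$.*

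For bias-free ReLU networks with $d_{\rm in}\ge2$, parts (a) and (c) show that the *minimum* cosine similarity over the whole input space is $1-\Theta(L^{-2})$. This includes square layers, and inputs chosen so that their embeddings are arbitrarily short.

As in (1), the bound with biases involves a ratio of norms. Its term $1/L$ is also optimal. Indeed, $h_\ell(su)/s$ tends to the bias-free embedding as $s\to\infty$, so we can apply (c) to large multiples of $u$ and $v$ chosen to make $r=1$.

For leaky ReLU and $X=\mathbb R^{d_{\rm in}}$, the transition is at $d_{\rm in}/d=1$. Every fixed smaller ratio gives collapse at rate $1/L$.

## 3 Implications for the Modality Gap

**Corollary 3 (A gap for every data set).** *Take two independent bias-free ReLU encoders of depth $L$ and width $d\ge CL^2\log(2d)$, with arbitrary input dimensions. With probability at least $1-Ce^{-cd/L^2}$, any two nonzero embeddings have cosine similarity at least $1-C/L^2$ if they come from the same encoder, and within $C/L$ of $1/\pi$ otherwise.*

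No choice of data closes this gap, even if it is made after seeing the weights.

## 4 Related Work

**Fixed pairs.** At infinite width, angles evolve by the arc-cosine kernel of Cho and Saul [2] and decay like $3\pi/L$ [3]. Jakub and Nica [4] computed finite-width corrections. Matzberger and Prochno [5] obtained the asymptotics $3\pi/L$ for an antipodal pair when $L=o(d)$. Our Lemma 4 and the lower bound in Theorem 2(c) are estimates of this known type.

**Uniform estimates.** Giryes et al. [6] studied one layer up to an additive error. Buchanan et al. [7] controlled deep features uniformly on manifolds, at width polynomial in the depth and the dimension. The closest predecessor of Theorem 2 is due to Bartlett et al. [8, Theorem B.1]. Their network is nearly constant on the sphere when $L\ge d_{\rm in}^3$ and $(Ld_{\rm in})^{20}\le d\le e^{\sqrt L}$. The recent uniform recovery and Lipschitz bounds of [5, 9] need a width of at least $L^3$ times the incoming dimension.

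**Proof techniques.** Theorem 1 uses the weight distribution condition [10, 11] on each linear piece of the range, as Cocola [12] does. We add a count of the pieces that does not grow with the depth.

Theorem 2 uses Gordon's inequality [13]. Montanari and Zhou [14] used it to constrain the projections of a Gaussian point cloud, and Stojnic [15] used it in exponential form. We also use the Wills functional, which Vitale [16] connected to Gaussian processes and Mourtada [17] to metric entropy. For a single input, Hanin and Nica [18] identified a ReLU network with a randomly masked linear one. Lemma 5 turns this into an inequality for sets, by a replacement argument modeled on the contraction principle [19].

## 5 Discussion

The cone effect is a property of the entire range of a random encoder, and the angle of that range has the order predicted by a single pair. Our constants are not optimized, so they give no numerical prediction at $d=512$. We do not determine the leading constant in Theorem 2. Its restriction $L\lesssim\sqrt{d/\log d}$ comes mainly from a polynomial factor lost at each layer in Lemma 7. Non-Gaussian weights and normalization layers are not covered.

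## References

[1] W. Liang, Y. Zhang, Y. Kwon, S. Yeung, J. Zou. Mind the gap: Understanding the modality gap in multi-modal contrastive representation learning. *NeurIPS*, 2022.

[2] Y. Cho, L. Saul. Kernel methods for deep learning. *NIPS*, 2009.

[3] S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

[4] C. Jakub, M. Nica. Depth degeneracy in neural networks. *JMLR*, 2024.

[5] S. Matzberger, J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696.

[6] R. Giryes, G. Sapiro, A. Bronstein. Deep neural networks with random Gaussian weights: A universal classification strategy? *IEEE Trans. Signal Process.*, 2016.

[7] S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. *ICLR*, 2021.

[8] P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611.

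[9] S. Dirksen, P. Finke, P. Geuchen, D. Stöger, F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695.

[10] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. *COLT*, 2018.

[11] C. Daskalakis, D. Rohatgi, M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. *NeurIPS*, 2020.

[12] J. Cocola. Signal recovery with non-expansive generative network priors. *NeurIPS*, 2022.

[13] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[14] A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. Preprint, 2022.

[15] M. Stojnic. Lifting/lowering Hopfield models ground state energies. Preprint, 2013.

[16] R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 1996.

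[17] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

[18] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 2020.

[19] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Proofs

Constants depend only on $a$ and $\eta$, and unnumbered ones may change from line to line. The vectors $g,g',\xi$, the scalar $\gamma$ and the matrix $G$ are independent and standard Gaussian. We write $x_\pm=\max(\pm x,0)$ and $\nu^2=(1+a^2)/2$. The packing number $N(A,r)$ is the largest size of a subset of $A$ with pairwise distances at least $r$.

### A.1 Known results

We use Bernstein's inequality and Gaussian concentration: $\mathbb Ee^{s(f(g)-\mathbb Ef(g))}\le e^{s^2K^2/2}$ for $K$-Lipschitz $f$. A square layer has $\|\mathbf W_\ell\|\le3$ and $\|\mathbf b_\ell\|\le2$, except with probability $2e^{-d/2}$. For $A\subset\mathbb R^d$ of diameter at most $D$ and $0<s\le D$, the inequalities of Sudakov and Dudley give
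$$\log N(A,r)\le \frac{Cw(A)^2}{r^2},\qquad w(A)\le Cs\sqrt d+C\int_s^{D}\sqrt{\log N(A,r)}\,dr .$$
See [19, 20] for these facts.

**Gordon's inequality [13].** Let $(U_{ij})$ and $(V_{ij})$ be finite centered Gaussian arrays with $\mathbb EU_{ij}U_{i'j'}\ge\mathbb EV_{ij}V_{i'j'}$, and with equality when $i=i'$. For any reals $\lambda_{ij}$, $\min_i\max_j(U_{ij}-\lambda_{ij})$ stochastically dominates $\min_i\max_j(V_{ij}-\lambda_{ij})$.

Take $i=(x,z)$, let $j=v$ be a unit vector, and put $U=\langle v,Gx\rangle-\gamma\|x\|$ and $V=\|x\|\langle v,\xi\rangle-\langle g,x\rangle$. The covariances differ by $(1-\langle v,v'\rangle)(\|x\|\|x'\|-\langle x,x'\rangle)$, so the hypothesis holds. Passing to limits of finite index sets, for any real function $\Psi$ on any set of pairs $(x,z)$ we get
$$\sup_{x,z}\Big[\Psi-\|Gx-z\|+\gamma\|x\|\Big]\ \le_{\rm st}\ \sup_{x,z}\Big[\Psi-\big\|\|x\|\xi-z\big\|+\langle g,x\rangle\Big].\tag{2}$$

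**The Wills functional [16].** For bounded $A\subset\mathbb R^d$,
$$\mathcal W(A):=(2\pi)^{-d/2}\int\sup_{x\in A}e^{-\|y-x\|^2/2}dy=\mathbb E\sup_{x\in A}e^{\langle g,x\rangle-\|x\|^2/2}\le e^{w(A)}.\tag{3}$$
We set $\mathcal W(\emptyset)=0$.

**The weight distribution condition [11].** Let $\mathbf W$ be a $d\times j$ matrix with independent $\mathcal N(0,1/d)$ entries, and let $D_p=\operatorname{diag}(\mathbf 1\{(\mathbf Wp)_i>0\})$. If $d\ge C_\epsilon j$, then with probability at least $1-Ce^{-cj}$, for all $p,q\neq0$ and all $x,y$,
$$\big|\langle D_p\mathbf Wx,D_q\mathbf Wy\rangle-\mathbb E\langle D_p\mathbf Wx,D_q\mathbf Wy\rangle\big|\le\epsilon\|x\|\|y\|.\tag{4}$$
By adding columns, we see that (4) holds on any fixed subspace of dimension at most $c_\epsilon d$, except with probability $Ce^{-c_\epsilon d}$.

**The angle map [2].** Unit vectors at angle $\theta$ satisfy $\mathbb E\,\phi(\langle g,x\rangle)\phi(\langle g,y\rangle)=\nu^2\cos\Gamma(\theta)$, where
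$$\psi(\theta):=\frac{1-\cos\Gamma(\theta)}{1-\cos\theta}=1-\frac{(1-a)^2}{\pi(1+a^2)}\cdot\frac{\int_0^\theta s\sin s\,ds}{\int_0^\theta\sin s\,ds}.$$
Thus $\Gamma$ is increasing, and $\psi$ decreases strictly from $1$, with $\psi(\pi/2)\ge1-1/\pi$ and $\psi(\pi)\ge1/2$. Also $\Gamma(\theta)=\theta-c_a\theta^2+O(\theta^3)$ with $c_a>0$. By continuity,
$$c\le 1/\Gamma(\theta)-1/\theta\le C\qquad(0<\theta\le\pi).\tag{5}$$

### A.2 Lemmas

**Lemma 4 (A fixed pair).** *Let $\sigma=0$, $t\ge1$ and $0<\lambda\le c$. Fix two inputs at angle $\theta_0>0$. Except with probability $C^te^{-cd\lambda}$, their embeddings at layer $t$ are nonzero, and their angle satisfies*
$$\frac{e^{-\sqrt{t\lambda}}}{1/\theta_0+Ct}\le\theta_t\le C(1/t+\lambda).$$

*Proof.* Let $x,y$ be unit vectors at angle $\theta$. Put $x'=\phi(\mathbf Wx)/\nu$ and $y'=\phi(\mathbf Wy)/\nu$, and call their angle $\theta'$. The quantities
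$$\|x'\|^2,\qquad\|y'\|^2,\qquad\|x'-y'\|^2/\theta^2,\qquad(\|x'\|^2-\|y'\|^2)/\theta$$
are averages of $d$ independent variables of bounded subexponential norm. Their means are $1$, $1$, $4\sin^2(\Gamma(\theta)/2)/\theta^2\asymp1$ and $0$. Now use Bernstein's inequality, the bound $\Gamma\le\Gamma(\pi)<\pi$, and
$$4\sin^2(\theta'/2)=\frac{\|x'-y'\|^2-(\|x'\|-\|y'\|)^2}{\|x'\|\|y'\|}.$$
For a small constant $s_0$, they give
$$\mathbb P\big(|\log(\theta'/\Gamma(\theta))|\ge s\big)\le Ce^{-cds^2}\qquad(0\le s\le s_0),\tag{6}$$
where a vanishing output or angle counts as an infinite deviation.

Put $A_j=\min(s_0,|\log(\theta_j/\Gamma(\theta_{j-1}))|)$, and set $A_j=0$ after the first infinite deviation. By (6), $e^{cdA_j^2}$ has conditional mean at most $C$. So $\sum_{j\le t}A_j^2<\lambda\le s_0^2$, except with the stated probability. On this event no truncation occurs, and any $j$ of the $A_i$ sum to at most $\sqrt{j\lambda}$. Iterating (5) yields
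$$c\sum_{j=1}^te^{-\sqrt{j\lambda}}\le1/\theta_t\le e^{\sqrt{t\lambda}}(1/\theta_0+Ct).$$
The sum is at least $c\min(t,1/\lambda)$. ∎

**Lemma 5 (Small sets stay small).** *Let $\sigma\in\{0,1\}$.*

*(a) For every bounded nonempty set $A$ and every $q\ge1$,*
$$\|\operatorname{diam}h_t(A)\|_{L^q}\le C\nu^te^{qt/d}\big(\operatorname{diam}A+w(A)/\sqrt q\big).$$

*(b) Let $C\le T\le\sqrt d$ and $1\le t\le T$, and fix $x$. Except with probability $e^{-3d/T}$, we have $\|h_t(x)\|\ge c\max(\nu^t\|x\|,\sigma)$ and, if $\sigma=0$, also $\|h_t(x)\|\le C\nu^t\|x\|$.*

*Proof.* The variable $Y=\|\phi(g)\|/(\nu\sqrt d)$ has $\mathbb EY^2=1$ and is $\sqrt{2/d}$-Lipschitz in $g$. Hence $\mathbb EY^q\le\mathbb Ee^{q(Y-1)}\le e^{q^2/d}$ and $\mathbb E(Y-1)^2\le4/d$.

(a) For a bounded function $f$ on $A$, put $\Omega(f)=(\sup f-\inf f)^q$. We claim that
$$\Omega(f_1\vee f_2)+\Omega(f_1\wedge f_2)\le\Omega(f_1)+\Omega(f_2).\tag{7}$$
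Write $S_i=\sup f_i$ and $I_i=\inf f_i$. The two oscillations on the left are at most $(S_1\vee S_2)-(I_1\vee I_2)$ and $(S_1\wedge S_2)-(I_1\wedge I_2)$. These numbers have the same sum as $S_1-I_1$ and $S_2-I_2$, and neither exceeds the larger of those. Convexity gives (7).

Consider $x\mapsto\sum_ig_i\phi(z_i(x))$, where $z(x)=\mathbf Wx+\sigma\mathbf b$, and put $f_i=g_iz_i$. Changing the signs of both $g_i$ and $z_i$ preserves the joint law. The two resulting versions of the $i$-th term are $f_i\vee af_i$ and $f_i\wedge af_i$. By (7), $\mathbb E\Omega$ does not decrease if we replace this term by $\delta_if_i$, with $\delta_i$ independent and uniform on $\{1,a\}$.

Make this replacement for each $i$ in turn. Up to an additive constant, the resulting function has the law of $\nu Y\langle g',x\rangle$. Iterating over the layers gives
$$\mathbb E\,\Omega(\langle g,h_t(\cdot)\rangle)\le\nu^{qt}e^{q^2t/d}\,\mathbb E\,\Omega(\langle g,\cdot\rangle).$$
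The left side is at least $(c\sqrt q)^q\,\mathbb E(\operatorname{diam}h_t(A))^q$. By concentration, the last expectation on the right is at most $(2w(A)+C\sqrt q\operatorname{diam}A)^q$.

(b) We have $\|h_j(x)\|=\nu Y_j(\|h_{j-1}(x)\|^2+\sigma^2)^{1/2}$, with independent copies $Y_j$ of $Y$. The function $\log(Y\vee\frac12)$ is $\sqrt{8/d}$-Lipschitz, and its mean has absolute value at most $4/\sqrt d$. So all $Y_j\ge\frac12$ and $|\sum_{j\le t}\log Y_j|\le12$, except with probability $Te^{-cd}+2e^{-4d/T}\le e^{-3d/T}$. ∎

**Lemma 6 (The Gaussian width decreases).** *Let $0<\omega\le1-\eta$, and let $M$ be a set of unit vectors with $w(M)\le\omega\sqrt d$. Let $G$ have $d$ rows. Except with probability $C\omega^{-6}e^{-cd\omega^6}$,*
$$w\big(\widehat{\phi(GM)}\big)\le(\omega-c\omega^2)\sqrt d .$$

*Proof.* Put $\tau=\omega-2c_1\omega^2\ge\omega/2$ and $\delta=c_1\omega^3\le\eta/2$, with $c_1$ small. We may assume $d\delta^2\ge2$. Define
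$$K=\{z:\phi(z)\ne0,\ \langle g',\phi(z)\rangle\ge\tau\sqrt d\,\|\phi(z)\|\}.$$

[Step 1] If the width in question exceeds $(\omega-c_1\omega^2)\sqrt d\ge(\tau+\delta)\sqrt d$, then by concentration in $g'$, $GM$ meets $K$ with conditional probability at least $1/2$. Given $g'$, apply (2) on $M\times K$ with $\Psi=0$. Its left side is positive when $GM$ meets $K$ and $\gamma>0$. The failure probability is therefore at most
$$4\,\mathbb P\Big(\operatorname{dist}(\xi,K)<\sup_{x\in M}\langle g,x\rangle\Big)\le4e^{-d\delta^2/2}+4\,\mathbb P\big(\operatorname{dist}(\xi,K)<(\omega+\delta)\sqrt d\big).$$

[Step 2] Let $\zeta^\alpha=\xi\cos\alpha+g'\sin\alpha$. For $0\le\beta\le\alpha\le\pi/2$, put
$$Q(\alpha,\beta)=\sum_{i=1}^d\Big[\xi_i^2-\max\big((\zeta_i^\alpha)_+,(\zeta_i^\beta)_-\big)^2\Big].$$
Since $\max(x,y)^2=x^2+y^2-\min(x,y)^2$, polar coordinates give
$$\frac{\mathbb EQ}d=\mathbb E\min\big((\zeta_1^\alpha)_+,(\zeta_1^\beta)_-\big)^2=\frac2\pi\int_0^{(\alpha-\beta)/2}\sin^2s\,ds\ge c(\alpha-\beta)^3.$$
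When $\|\xi\|,\|g'\|\le2\sqrt d$, the function $Q$ is $Cd$-Lipschitz. Apply Bernstein's inequality on a grid of mesh $c\delta$. Except with probability $C\delta^{-2}e^{-cd\delta^2}$, these norm bounds hold, $\|\xi\|\ge(1-\eta/4)\sqrt d$, and $Q\ge\mathbb EQ-\delta d$ everywhere.

[Step 3] On this event, suppose that $z\in K$ and $\|z-\xi\|<(\omega+\delta)\sqrt d$. Set
$$s=\tau\sqrt d/\|\phi(z)\|,\qquad\alpha=\arctan s,\qquad\beta=\arctan(as).$$
We have $\eta\sqrt d/4\le\|z\|\le3\sqrt d$ and $a\|z\|\le\|\phi(z)\|\le\|z\|$. Hence $s\ge\tau/3$ and $as\le4/\eta$, so
$$\tan(\alpha-\beta)=\frac{1-a}{1/s+as}\ge c\tau.$$
Minimizing a quadratic on each half-line, coordinate by coordinate, gives
$$\|z-\xi\|^2+s^2\|\phi(z)\|^2-2s\langle g',\phi(z)\rangle\ge Q(\alpha,\beta).$$
Since $z\in K$, the last two terms on the left sum to at most $-\tau^2d$. It follows that $(\omega+\delta)^2\ge\tau^2+c_0\omega^3-\delta$, where $c_0$ does not depend on $c_1$. This is false when $8c_1<c_0$. ∎

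For the next two lemmas, let $F(x)=\phi(Gx)/(\nu\sqrt d)$ on $\mathbb R^d$. Let $H_t=F_t\circ\dots\circ F_1$ be a composition of independent copies. It has the law of $\nu^{-t}h_t$ with $\sigma=0$.

**Lemma 7 (Mixing merges points).** *Let $A\subset\mathbb R^d$ lie in the centered ball of radius $D$.*

*(a) For every $\epsilon>0$,*
$$\mathbb E\,\mathcal W(e^\epsilon F(A))\le C(1+1/\epsilon)(1+D\sqrt d)\,e^{4d\epsilon^2}\,\mathcal W(A).$$

*(b) For every $r>0$, $\ \min(N(A,r),e^{r^2/8})\le2\mathcal W(A)$.*

The exponent in (a) is quadratic in $\epsilon$. A magnification spread over many layers is therefore cheap.

*Proof.* [Step 1] Put $b=e^\epsilon/(\nu\sqrt d)$. For fixed $y$, apply (2) on $A\times\mathbb R^d$ with $\Psi=-\frac12\|y-b\phi(z)\|^2-\frac12\|x\|^2$, and take exponential moments. On the left, choose $z=Gx$ and move the expectation over $\gamma$ inside the supremum. Since $\mathbb Ee^{\gamma\|x\|-\|x\|^2/2}=1$, this gives
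$$\mathbb E\sup_{x\in A}e^{-\|y-b\phi(Gx)\|^2/2}\le\mathcal W(A)\ \mathbb E\sup_{0\le r\le D}\ \sup_z\ e^{-\|y-b\phi(z)\|^2/2-\|z-r\xi\|}.$$
Define
$$I(v)=(2\pi)^{-d/2}\int\sup_ze^{-\|y-b\phi(z)\|^2/2-\|z-v\|}\,dy.$$
Each $r\xi$ is within distance $1$ of $j\xi/\|\xi\|$ for an integer $0\le j\le D\|\xi\|$. The norm and direction of $\xi$ are independent, so integrating over $y$ gives
$$\mathbb E\,\mathcal W(e^\epsilon F(A))\le e(1+D\sqrt d)\,\mathcal W(A)\,\sup_j\mathbb E\,I(j\xi/\|\xi\|).\tag{8}$$

[Step 2] For $x\ge0$ we have $e^{-x}\le e^{1/2}\sum_{s=1}^\infty e^{-s/2-x^2/(2s)}$, as the term $s=\lfloor x\rfloor+1$ shows. Thus $I(v)\le e^{1/2}\sum_se^{-s/2}\prod_iJ_s(v_i)$, where for scalar $v$,
$$J_s(v)=\int f(v/\sqrt s,y)\frac{dy}{\sqrt{2\pi}},\qquad f(P)=e^{-\operatorname{dist}(P,\mathcal C)^2/2},$$
and $\mathcal C=\{(z/\sqrt s,b\phi(z)):z\in\mathbb R\}$. The curve $\mathcal C$ consists of two rays, with slopes $b\sqrt s$ and $ab\sqrt s$. Call their unit directions $e_1,e_2$. Then
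$$f(P)=e^{-\|P\|^2/2}\max_ke^{\langle P,e_k\rangle_+^2/2}\le e^{-\|P\|^2/2}\Big(\sum_{k=1}^2e^{\langle P,e_k\rangle_+^2/2}-1\Big).$$
Adding the same bound at $-P$ yields $f(P)+f(-P)\le\sum_ke^{-\operatorname{dist}(P,\mathbb Re_k)^2/2}$. Hence
$$\frac{J_s(v)+J_s(-v)}2\le\frac{\sqrt{1+b^2s}+\sqrt{1+a^2b^2s}}2\le\sqrt{1+e^{2\epsilon}s/d}.$$

[Step 3] The law of $\xi/\|\xi\|$ is invariant under sign changes of the coordinates. Also,
$$\log(1+x)\le e^{-4\epsilon}(1+x)-1+4\epsilon\le e^{-4\epsilon}x+8\epsilon^2.$$
Therefore
$$\mathbb E\,I(j\xi/\|\xi\|)\le C\sum_{s\ge1}e^{-s/2}(1+e^{2\epsilon}s/d)^{d/2}\le Ce^{4d\epsilon^2}\sum_{s\ge1}e^{-s(1-e^{-2\epsilon})/2}.$$
The last sum is at most $2+1/\epsilon$. With (8), this proves (a).

For (b), take $n=\min(N(A,r),\lceil e^{r^2/8}\rceil)$ points $x_i\in A$ at pairwise distances at least $r$. The vector $x_i+g$ leaves the Voronoi cell of $x_i$ with probability at most $\frac{n-1}2e^{-r^2/8}\le\frac12$. So each cell contributes at least $1/2$ to the integral in (3). ∎

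**Lemma 8 (A block of layers).** *Let $T\ge C$, $d\ge CT^2\log(2d)$ and $1\le R\le cT$. Put $\Lambda=\log(eR)$. Let $M\subset\mathbb R^d$ be a set of unit vectors with $w(M)\le R\sqrt d\,T^{-3/2}$. Except with probability $4e^{-d/T}$, the set $M'=\widehat{H_T(M)}$ satisfies*
$$\operatorname{diam}M'\le C_1\Lambda^2/T,\qquad w(M')\le C_1\Lambda^3\sqrt d\,T^{-3/2}.$$

*Proof.* Put $p=d/T$ and $\rho=R/T$, so that $w(M)\le\rho\sqrt p$. We choose the constant in the assumption on $d$ last, so that each factor $d^{CT}$ below is at most $e^p$.

[Step 1: norms] By Sudakov's inequality, $M$ splits into at most $e^p$ pieces of diameter at most $C\rho$. Each has Gaussian width at most $\rho\sqrt p$. For each piece and each $t\le T$, Lemma 5(a) with $q=p$ and Markov's inequality bound the diameter of its image by $C\rho$, except with probability $e^{-3p}$. Apply Lemma 5(b) to one point of each piece. Since $\rho\le c$, there is a constant $D$ such that, except with probability $2Te^{-2p}\le e^{-p}$,
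$$1/D\le\|H_t(x)\|\le D\qquad(x\in M,\ t\le T).\tag{9}$$

[Step 2: entropy] Put $M_0=M$ and $M_t=F_t(M_{t-1})\cap\{\|x\|\le D\}$. On the event (9), $M_t=H_t(M)$. Fix integers $t\in[T/2,T]$ and $1\le k\le\lceil4\log d\rceil$, and let $m=20k\sqrt p\,e^k/\rho\le d^C$. Apply Lemma 7(a) at each of the $t$ layers with $\epsilon=k/t$, using the homogeneity of $F$. Together with (3), this gives
$$\mathbb E\,\mathcal W(mM_t)\le d^{CT}e^{4dk^2/t}\,\mathcal W(me^{-k}M)\le e^{p+8k^2p+20kp}\le e^{29k^2p}.$$
Except with probability $e^{-p}$, we thus have $2\mathcal W(mM_t)\le e^{32k^2p}$ for all such $t,k$. Since $(m\rho e^{-k})^2/8=50k^2p$, Lemma 7(b) gives $N(M_t,\rho e^{-k})\le e^{32k^2p}$. Hence
$$\log N(M_t,r)\le128\,p\log^2(e+\rho/r)\qquad(r\ge\rho d^{-3}).\tag{10}$$
By Dudley's inequality, if $r\ge\rho d^{-2}$, then every $A\subset M_t$ of diameter at most $2r$ satisfies
$$w(A)\le Cr\sqrt p\,\log(e+\rho/r).\tag{11}$$

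[Step 3: diameter] Put $C_2=9\cdot128$, $\ t'=\lfloor T/(16(C_2+1))\rfloor$ and $r=\rho e^{-2\Lambda}\ge\rho d^{-2}$. Condition on the first $T-t'$ layers, and suppose (10) holds at $t=T-t'$. Then $M_{T-t'}$ splits into at most $e^{C_2p\Lambda^2}$ pieces of diameter at most $2r$. By (11), each has Gaussian width at most $Cr\Lambda\sqrt p$.

Apply Lemma 5(a) to the last $t'$ layers with $q=4(C_2+1)p\Lambda$, so that $qt'/d\le\Lambda/4$. Markov's inequality with a factor $e^{\Lambda/4}$ has failure probability $e^{-(C_2+1)p\Lambda^2}$ per piece. Except with probability $e^{-p}$, every piece therefore has an image of diameter at most
$$Cr\Lambda e^{\Lambda/2}\le C\rho e^{-\Lambda}\le C/T.$$

Choose one point in each piece. Apply Lemma 4 to all pairs of these points that have a positive angle, with $\lambda=C_3\Lambda^2/T$ and $C_3$ large. This value is admissible for large $T$, because $\Lambda\le\log(eT)$. Except with probability
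$$e^{2C_2p\Lambda^2}C^Te^{-cC_3p\Lambda^2}\le e^{-p},$$
all final angles between these points are at most $C\Lambda^2/T$. Combining the two bounds with (9) proves the diameter estimate.

[Step 4: Gaussian width] By (9), normalization is $2D$-Lipschitz on $M_T$. So $M'$ obeys (10) with $\rho$ replaced by $2D\rho$. Dudley's inequality and Step 3 give
$$w(M')\le C\frac{\Lambda^2}T\sqrt p\,\log(e+2DR)\le C_1\Lambda^3\frac{\sqrt p}T.\qquad∎$$

### A.3 Proof of Theorem 1

Fix a small absolute $\epsilon>0$. We may assume that $d$ is large. For a pair $x,y$ entering a layer, put
$$\theta=\angle(x,y),\qquad\Delta=\|x\|-\|y\|,\qquad S=\|x-y\|^2-\Delta^2=2\|x\|\|y\|(1-\cos\theta).$$
Bars denote the same quantities for $\bar x=(x,1)$ and $\bar y=(y,1)$. Primes denote them for the outputs $x'=\phi(\bar{\mathbf W}\bar x)$ and $y'=\phi(\bar{\mathbf W}\bar y)$, where $\bar{\mathbf W}=(\mathbf W_\ell,\mathbf b_\ell)$.

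Call layer $\ell$ *accurate* if all distinct $x,y\in h_{\ell-1}(\mathbb B)$ satisfy
$$\begin{aligned}
\big|\|x'\|^2-\tfrac12\|\bar x\|^2\big|&\le\epsilon\|\bar x\|^2,\\
\big|\|x'-y'\|^2-\tfrac12(\bar\Delta^2+\psi(\bar\theta)\bar S)\big|&\le\epsilon\|x-y\|^2,\\
\big|\|x'\|^2-\|y'\|^2-\tfrac12(\|\bar x\|^2-\|\bar y\|^2)\big|&\le\epsilon(\|\bar x\|+\|\bar y\|)\|x-y\|.
\end{aligned}$$
An accurate layer multiplies distances by at most $3/4$.

[Step 1: few pieces imply accuracy] Each line above compares a quantity with its mean. All three follow from (4) on a subspace containing $\bar x$ and $\bar y$, because
$$x'=D_{\bar x}\bar{\mathbf W}\bar x,\qquad x'-y'=\int_0^1D_{s\bar x+(1-s)\bar y}\,\bar{\mathbf W}(\bar x-\bar y)\,ds.$$
Let $N_\ell$ count the activation patterns of the first $\ell$ layers on $\mathbb B$. On each pattern, $(h_\ell(u),1)$ lies in a subspace of dimension at most $k+1$. Put $\delta=c_\epsilon/3$, and take a union bound over pairs of these subspaces. If $N_{\ell-1}\le e^{\delta d}$, then layer $\ell$ is accurate, except with conditional probability $Ce^{-\delta d}$.

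[Step 2: counting pieces] Put $\tau_\ell=(7/8)^\ell$ and $\beta_\ell=16(6/7)^{2\ell}$. Let $n_\ell$ count the neurons of layer $\ell$ whose preactivation at input $0$ has absolute value at most $\tau_\ell/\sqrt d$. Given the earlier layers, these preactivations are independent Gaussians of variance at least $1/d$. So $e^{n_\ell}$ has conditional mean at most $e^{2d\tau_\ell}$. For a large constant $\ell_0$, we have $\beta_\ell\le1$ for $\ell>\ell_0$, and
$$\sum_{\ell>\ell_0}\beta_\ell\log(e/\beta_\ell)\le\delta/3,\qquad\sum_{\ell>\ell_0}n_\ell\le\delta d/3,$$
where the second bound fails with probability at most $e^{-\delta d/6}$.

By the Sauer–Shelah lemma, each layer multiplies the number of patterns by at most $(ed/(k+1))^{k+1}$. Thus $N_{\ell_0}\le e^{\delta d/3}$ when $k\le cd$.

Now let $\ell>\ell_0$. Suppose that the earlier layers are accurate and $\|\mathbf W_\ell\|\le3$. For every $u\in\mathbb B$, the preactivation vector is within $3(3/4)^{\ell-1}$ of the one at input $0$. Apart from the $n_\ell$ counted neurons, at most $9(3/4)^{2\ell-2}d/\tau_\ell^2=\beta_\ell d$ neurons can therefore change state. So layer $\ell$ has at most $2^{n_\ell}(e/\beta_\ell)^{\beta_\ell d}$ patterns.

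Multiplying these bounds keeps $N_\ell\le e^{\delta d}$. By induction and Step 1, all $L$ layers are accurate, except with probability $CLe^{-cd}$.

[Step 3: accuracy implies monotonicity] On this event, all points at all layers have $\|x\|^2\le(1+2\epsilon)/(1-2\epsilon)$. Also $\bar\theta\le\pi/2$, because the inputs lie in the unit ball and later vectors are nonnegative.

Write $\|x\|=\sinh\alpha$, $\|y\|=\sinh\beta$ and $m=\tanh\frac{\alpha+\beta}2$. Then $\bar\Delta=m\Delta$ and $m^2\le\frac12+O(\epsilon)$. Consequently,
$$\bar S\ge(\tfrac12-O(\epsilon))\|x-y\|^2,\qquad\bar\Delta^2\le(1+O(\epsilon))\bar S.$$
Accuracy gives $\Delta'=\bar\Delta/\sqrt2+O(\epsilon)\|x-y\|$, and then $S'=(1+O(\epsilon))\psi(\bar\theta)\bar S/2$. Hence, for $x\ne y$,
$$1-\cos\theta'=(1+O(\epsilon))(1-\cos\Gamma(\bar\theta))>0,\qquad\frac{\Delta'^2}{S'}\le\frac1{1-1/\pi}+O(\epsilon)\le\frac32.\tag{12}$$

Suppose that $\Delta^2\le\frac32S$. Since $\bar S=S+(1-m^2)\Delta^2$ and $\tanh\alpha\tanh\beta\le m^2$,
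$$\frac{1-\cos\bar\theta}{1-\cos\theta}=\tanh\alpha\tanh\beta\cdot\frac{\bar S}S\le m^2\Big(1+\tfrac32(1-m^2)\Big)\le\tfrac78+O(\epsilon).$$
With (12), this gives the factor $9/10$. The supposition holds at every layer $\ell\ge2$, by (12) at layer $\ell-1$.

At the first layer, (1) says that $\Delta^2\cos\theta<S$. This implies the supposition if $\cos\theta\ge2/3$. If $\cos\theta<2/3$, we claim that $\bar\theta\le\theta$. This is clear when $\cos\theta\le0$. Otherwise, with $s=\|x\|\|y\|\le1$,
$$\cos^2\bar\theta\ge\frac{(1+s\cos\theta)^2}{2(1+s^2)}\ge\cos^2\theta.$$
Now (12) bounds $(1-\cos\theta')/(1-\cos\theta)$ by $(1+O(\epsilon))\,\psi(\arccos\frac23)<1$. ∎

### A.4 Proof of Theorem 2

Parts (a) and (b) are trivial for bounded $L$, so we take $L$ large in their proofs.

**Part (a).** [Step 1] If $a=0$, the first layer maps into the nonnegative orthant, whose directions have Gaussian width at most $\sqrt{d/2}$. So in all cases Lemma 6 applies after at most one layer. The recursion $\omega\mapsto\omega-c\omega^2$ increases $1/\omega$ by at least $c$. For any constant $n_0$, except with probability $C(n_0)e^{-c(n_0)d}$, we therefore have
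$$w(\widehat{h_\ell(X)})\le C_4\sqrt d/\ell\qquad(1\le\ell\le2n_0),$$
where $C_4\ge1$ does not depend on $n_0$. Put $R_*=C_4\sqrt{2n_0}$. Choose $n_0$ so large that Lemma 8 allows $R=3R_*$ for $T\ge n_0$, and
$$3C_1\log^3(3eR_*)\le R_*.\tag{13}$$

[Step 2] Define $L_0<\dots<L_J=L$ by $L_{j-1}=\lfloor L_j/2\rfloor$, stopping when $L_0\in[n_0,2n_0)$. We show by induction that
$$w(\widehat{h_{L_j}(X)})\le R_*\sqrt d\,L_j^{-3/2}.$$
Step 1 gives the case $j=0$. The block length $T=L_j-L_{j-1}$ satisfies $n_0\le T\le2L_{j-1}$ and $L_j\le2T$. Given the first $L_{j-1}$ layers, Lemma 8 thus applies with $R=3R_*$, and (13) completes the induction. Here we use that a bias-free layer maps rays to rays and fixes $0$.

The last block also gives the angle bound. The total failure probability is at most $Ce^{-cd}+4Je^{-d/L}\le e^{-cd/L}$.

**Part (b).** Choose $\kappa\le1/10$ with $3^\kappa\nu^{1-\kappa}<1$, and put $t=L-n$. Let $h^0_\ell$ be the network with the same weights and no biases. On the event that $\|\mathbf W_\ell\|\le3$ for $2\le\ell\le L$ and all $\|\mathbf b_\ell\|\le2$, induction gives
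$$\|h_\ell(u)-h_\ell^0(u)\|\le3^\ell-1\qquad\text{for all }u.\tag{14}$$
Condition on the first $n$ layers, assuming (14) up to layer $n$. By (a), we may also assume that $M=\widehat{h_n^0(X)}$ has diameter at most $C/L$ and Gaussian width at most $C\sqrt d\,L^{-3/2}$.

Let $R_j=L^23^ne^{j/L}$, and let $J\le3L^2$ be the first index with $R_J\ge10^L$. The spheres of radii $R_0,\dots,R_J$ cut $h_n(X)$ into relatively closed pieces. We show that the image of each piece at layer $L$ avoids $0$ and has angular diameter at most $C/L$. In each case we use Lemma 5(a) with $q=d/L$ and Markov's inequality, and Lemma 5(b) at one point. The total failure probability of these applications is at most $CL^2e^{-d/L}$.

* *The inner piece* has diameter at most $2R_0$ and Gaussian width at most $R_0\sqrt d$. Its image has diameter at most $C\nu^tR_0\sqrt L\le1/L$, and contains a point of norm at least $c$.
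* *The piece between $R_{j-1}$ and $R_j$* lies, by (14), within distance $R_j/L^2$ of $\{sx:x\in M,\ |s-R_j|\le2R_j/L\}$. So it has diameter at most $CR_j/L$ and Gaussian width at most $CR_j\sqrt d\,L^{-3/2}$. Its image has diameter at most $C\nu^tR_j/L$, and contains a point of norm at least $c\nu^tR_j$.
* *For the outer piece*, apply Lemma 5 to $M$ and the bias-free layers. For the inputs $u$ concerned, the vectors $h_L^0(u)$ have mutual angles at most $C/L$ and norms at least $c\nu^t10^L\ge c7^L$. By (14), adding the biases changes their directions by at most $C(3/7)^L$.

The set $h_n(X)$ is connected, so it meets every sphere with radius between $\|h_n(u)\|$ and $\|h_n(v)\|$. Hence $h_n(u)$ and $h_n(v)$ are joined by a chain of at most $L|\log r|+3$ overlapping pieces. The triangle inequality for angles proves (b).

**Part (c).** Apply Lemma 4 with $t=L$ and $\lambda=c/L$.

**The converse.** Apply Gordon's inequality to $\langle v,Gx\rangle+\gamma$ and $\langle v,\xi\rangle+\langle g,x\rangle$, with $i=v$ and $j=x$. It gives
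$$\mathbb E\min_{\|v\|=1}\sup_{x\in\widehat X}\langle v,Gx\rangle\ge w(\widehat X)-\sqrt d\ge\eta\sqrt d.$$
By concentration, the minimum is positive except with probability $e^{-\eta^2d/2}$. The convex cone $\mathbf W_1X$ then lies in no half-space, so it equals $\mathbb R^d$. For $a>0$ the activation is bijective, and all later weight matrices are almost surely invertible. ∎

### A.5 Proof of Corollary 3

Fix one nonzero input for each encoder. Except with probability $2L2^{-d}$, both embeddings are nonzero and have the directions of independent vectors $\phi(g)$ and $\phi(g')$. This is the law of two orthogonal inputs after one layer. Since $\cos\Gamma(\pi/2)=1/\pi$, estimate (6) with $s=s_0/L$ puts their cosine similarity within $C/L$ of $1/\pi$, except with probability $Ce^{-cd/L^2}$. By Theorem 2(a), every other nonzero embedding is within angle $C/L$ of the fixed embedding from the same encoder. ∎
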